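\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bX}{\boldsymbol{\mathcal{X}}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
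\DeclareMathOperator{\Sign}{Sign}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\title{Recovery of the Dominant Hyperplane Via a Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Principal Component Pursuit (DPCP) fits a hyperplane to data by minimizing an $\ell_1$ objective over the sphere. Tsakiris and Vidal gave conditions under which, for data on a union of hyperplanes, the only global minimizers are the two unit normals of the dominant hyperplane. Their proof, like later analyses of DPCP, goes through the critical points of this non-smooth problem. We give a one-page proof that uses no optimality conditions. A triangle inequality for the sine distance settles the associated \emph{continuous} problem, and the \emph{discrete} objective differs from the continuous one by a function with small Lipschitz constant. The argument yields the theorem with its original constants. It also shows that the theorem's second condition, its circumradius term and its general position assumption can all be deleted.
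\end{abstract}

\section{Introduction}

\myparagraph{Hyperplane Clustering} Given unlabeled points on a union of hyperplanes of $\RR^D$, one would like to find the hyperplanes. A natural plan is to extract them one at a time, beginning with the \emph{dominant} one, which carries the most points. The obstacle is that the remaining points act as highly structured outliers, which can pull a robust estimator towards a compromise between several hyperplanes.

\myparagraph{DPCP and the dominant hyperplane} With the data stored as the columns of a matrix $\bX$, Dual Principal Component Pursuit \citep{TV18} estimates a normal vector by solving
\begin{align}
\min_{\bb}\ \cF(\bb):=\big\|\bX^\top \bb\big\|_1 \quad \text{s.t.}\quad \|\bb\|_2=1. \label{eq:dpcp}
\end{align}
The main theorem of \citet[Theorem 6]{TV17} says that \eqref{eq:dpcp} returns the normal $\pm\bb_1$ of the dominant hyperplane, provided that two inequalities hold among the cluster sizes, the angles of the arrangement and certain measures of uniformity of the points.\footnote{Numbered results of \citet{TV17} refer to the long version, arXiv:1706.01604.} The first inequality is used to confine the minimizer to the normals of the arrangement, and the second to single out $\bb_1$ among them.

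\myparagraph{Contributions} We prove this theorem by comparing $\cF(\bb_1)$ directly with $\cF(\bb)$ for an arbitrary unit vector $\bb$. Beyond elementary linear algebra, the only tool is the mean value theorem in one variable. Subdifferentials, Lagrange multipliers, the fact that a minimizer is orthogonal to $D-1$ data points, and the separate treatment of the other normals are no longer needed. The outcome is a stronger statement: a weakened form of the first inequality suffices by itself.

\myparagraph{Notation} We write $\Sp^{D-1}$ for the set of unit vectors of $\RR^D$, $\pi_{\cH}$ for orthogonal projection onto a subspace $\cH$, and $\one$ for the all-ones vector. A hat denotes normalization to unit length, with $\hat{\zero}=\zero$; likewise $\Sign(0)=0$. The principal angle of unit vectors $\bv,\bw$ is $\arccos|\bv^\top\bw|\in[0,\pi/2]$. The largest eigenvalue of a symmetric matrix $\bM$ is $\sigma_{\max}(\bM)$.

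\myparagraph{Paper Organization} Earlier arguments, and what we take from them, are described in \S\ref{sec:prior}. The results are stated in \S\ref{sec:theory} and proved in \S\ref{sec:proofs}.

\section{Prior Art}\label{sec:prior}

\myparagraph{The original proof} \citet{TV17} take a global minimizer that is not a normal of the arrangement and bound its angle from $\bb_1$ on both sides. A comparison of objective values bounds the sine of this angle. The first-order optimality condition bounds its cosine, and this is the laborious half. By a result of \citet{SW87} and general position, the minimizer is orthogonal to exactly $D-1$ data points. Their subgradients are controlled by circumradii of polytopes, and the remaining terms are computed by projecting the optimality condition onto the tangent space. A further hypothesis then excludes the other normals.

We keep their continuous problem, their parameters $\alpha,\beta,\epsilon_i$, and their device of playing a sine bound against a cosine bound. The estimates \eqref{eq:two} and \eqref{eq:sines} below are also theirs (Lemmas 12 and 13 and their proofs); we rederive both from one application of the Cauchy--Schwarz inequality. What we replace is the analysis of the minimizer.

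\myparagraph{Later analyses} For a single subspace with outliers, \citet{Zhu18} streamline the optimality condition by testing it against one tangent direction. Their proof still treats the data points orthogonal to a critical point by general position, at the price of an additive term $D$. \citet{MZL19} exclude local minimizers near the true subspace by means of geodesic derivatives. The closest subsequent work is that of \citet{Ding21}, who return to unions of hyperplanes, introduce a notion of \emph{geometric dominance}, and obtain deterministic and probabilistic guarantees, as well as local linear convergence of a subgradient method. To our knowledge their optimality proof also proceeds through critical points. Their conditions involve different parameters, and we do not claim to recover them.

\myparagraph{Majority theorems} In a metric space, a point carrying more than half of the total weight is the weighted median, by the triangle inequality. This is the majority theorem of \citet{Witzgall64}; see \citet{CP23} for its history. Under the same majority condition, \citet{LZ14} prove that $\ell_p$ minimization with $0<p\le1$ recovers the heaviest subspace of a random mixture with high probability. Our direct comparison follows the pattern of the majority theorem, but the theorem of Tsakiris and Vidal does not assume a majority. We close this gap by retaining a cosine factor in the triangle inequality, see \eqref{eq:triangle}. Medians of three equally weighted lines under the sine distance are studied by \citet{TX22}.

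\section{Theoretical Contributions}\label{sec:theory}

\subsection{Data model}

Let $n,D\ge2$, and let $\cH_1,\dots,\cH_n$ be hyperplanes through the origin of $\RR^D$, with unit normals $\bb_1,\dots,\bb_n$. The columns of $\bX$ are, in some order, unit vectors $\bx^{(i)}_1,\dots,\bx^{(i)}_{N_i}\in\cH_i$, where $N_i\ge1$ and $i=1,\dots,n$. Nothing else is assumed about the points. Let $\theta_{ij}$ be the principal angle of $\bb_i$ and $\bb_j$, and put $\bh_{i,\bb}:=\pi_{\cH_i}(\bb)$ for $\bb\in\RR^D$. When $\bb$ is a unit vector, $\theta_i$ denotes its principal angle from $\bb_i$, so that $\|\bh_{i,\bb}\|_2=\sin\theta_i$.

\subsection{The continuous problem}

Let $c>0$ be the mean of $|x_1|$ for $\bx$ uniform on $\Sp^{D-2}$. If the $i$-th cluster is spread uniformly over $\cH_i\cap\Sp^{D-1}$ with total mass $N_i$, then $\cF$ turns into
\begin{align}
\cJ(\bb):=c\sum_{i=1}^n N_i\|\bh_{i,\bb}\|_2,\qquad \bb\in\RR^D,
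\end{align}
which equals $c\sum_i N_i\sin\theta_i$ on the sphere. The competing hyperplanes enter through the matrix $\bM:=[N_iN_j\cos\theta_{ij}]_{i,j>1}$ and the two numbers\footnote{The radicand in $\alpha$ is non-negative because $\sigma_{\max}(\bM)\le\|\bM\|_F\le\sum_{i>1}N_i^2$. Tsakiris and Vidal write $\beta^2=\sum_{i>1}N_i^2+2\sum_{i\ne j,\ i,j>1}N_iN_j\cos\theta_{ij}$. With the last sum taken over unordered pairs, this is our $\beta^2$. With ordered pairs it is at least as large, so our results cover both readings.}
\begin{align}
\alpha:=\sum_{i>1}N_i\sin\theta_{1i}-\sqrt{\sum_{i>1}N_i^2-\sigma_{\max}(\bM)},\qquad
\beta:=\sqrt{\one^\top\bM\one}.
\end{align}

\begin{thm}\label{thm:continuous}
If $N_1>\beta$, then the global minimizers of $\cJ$ on $\Sp^{D-1}$ are exactly $\pm\bb_1$.
\end{thm}

Theorem 4 of \citet{TV17} reaches this conclusion assuming both $N_1>\sqrt{\alpha^2+\beta^2}$ and $\cJ(\bb_1)<\cJ(\bb_i)$ for all $i>1$. To see the difference, take orthogonal normals and $N_2=\dots=N_n$. Then $\beta=\sqrt{n-1}\,N_2$, whereas $\alpha=(n-1-\sqrt{n-2})N_2$ grows linearly with $n$. Moreover, $\beta\le\sum_{i>1}N_i$ for every arrangement, so a majority is always enough.

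\subsection{The discrete problem}

The uniformity of the $i$-th cluster is measured, as in \citet{TV17}, by
\begin{align}
\epsilon_i:=\sup_{\bb\in\Sp^{D-1}}\big\|\bchi_{i,\bb}-c\,\hat{\bh}_{i,\bb}\big\|_2,
\quad\text{where}\quad
\bchi_{i,\bb}:=\frac1{N_i}\sum_{j=1}^{N_i}\Sign\big(\bb^\top\bx_j^{(i)}\big)\,\bx_j^{(i)}. \label{eq:eps}
\end{align}
We need these parameters only through the total error
\begin{align}
\eta:=c^{-1}\sum_{i=1}^n\epsilon_iN_i.
\end{align}

\begin{thm}\label{thm:discrete}
If
\begin{align}
N_1>\sqrt{(\alpha+\eta)^2+(\beta+\eta)^2}, \label{eq:dominance}
\end{align}
then the global minimizers of \eqref{eq:dpcp} are exactly $\pm\bb_1$.
\end{thm}

The theorem of Tsakiris and Vidal is phrased in terms of
\begin{align}
\bar\alpha:=\alpha+c^{-1}\Big(\epsilon_1N_1+2\sum_{i>1}\epsilon_iN_i\Big),\qquad
\bar\beta:=\beta+c^{-1}\Big(\cR+\sum_{i=1}^n\epsilon_iN_i\Big),
\end{align}
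where $\cR$ is a maximum of sums of circumradii of polytopes generated by the data; all that matters here is that $\cR\ge0$. It assumes general position, $c>\sqrt2\,\epsilon_1$ and $N_1>\sqrt{\bar\alpha^2+\bar\beta^2}$. It concludes that every solution of \eqref{eq:dpcp} is some $\pm\bb_i$, and that it is $\pm\bb_1$ if a further quantity $\bar\gamma$ is positive. Both assertions are contained in the following statement.

\begin{cor}\label{cor:TV}
If $N_1>\sqrt{\bar\alpha^2+\bar\beta^2}$, then every solution of \eqref{eq:dpcp} equals $\pm\bb_1$.
\end{cor}

It is easy to say why $\cR$ and $\bar\gamma$ disappear. The former accounts for the kinks of $\cF$ at a minimizer. We differentiate only along a segment, where the finitely many kinks can be skipped. The latter accounts for the normals $\bb_2,\dots,\bb_n$, which our comparison treats like any other unit vectors.

\section{Proofs}\label{sec:proofs}

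\subsection{Preliminaries on the continuous problem}

\begin{lem}\label{lem:growth}
For every $\bb\in\Sp^{D-1}$,
\begin{align}
c^{-1}\big(\cJ(\bb)-\cJ(\bb_1)\big)\ \ge\ N_1\sin\theta_1-\min\{\alpha,\ \beta\sin\theta_1\}. \label{eq:growth}
\end{align}
In particular, taking $\bb=\bb_1$ shows that $\alpha\ge0$.
\end{lem}

\begin{proof}
The left side equals $N_1\sin\theta_1-\Delta$, where $\Delta:=\sum_{i>1}N_i(\sin\theta_{1i}-\sin\theta_i)$. Choose the signs of $\bb_2,\dots,\bb_n$ so that $\bb_i^\top\bb=\cos\theta_i$, and let $\bu:=(N_i\cos\theta_i)_{i>1}$. Since $\bb_i^\top\bb_j\le\cos\theta_{ij}$, every $\bw=(w_i)_{i>1}$ with non-negative entries satisfies
\begin{align*}
\bw^\top\bu=\bb^\top\sum_{i>1}w_iN_i\bb_i\le\Big\|\sum_{i>1}w_iN_i\bb_i\Big\|_2\le\sqrt{\bw^\top\bM\bw}.
\end{align*}
The choices $\bw=\one$ and $\bw=\bu$ give, respectively,
\begin{align}
\sum_{i>1}N_i\cos\theta_i\le\beta\qquad\text{and}\qquad\|\bu\|_2^2\le\sigma_{\max}(\bM). \label{eq:two}
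\end{align}
The second bound yields $\Delta\le\alpha$, because
\begin{align}
\Big(\sum_{i>1}N_i\sin\theta_i\Big)^2\ge\sum_{i>1}N_i^2\sin^2\theta_i=\sum_{i>1}N_i^2-\|\bu\|_2^2\ge\sum_{i>1}N_i^2-\sigma_{\max}(\bM). \label{eq:sines}
\end{align}
Next, for $i>1$ write $\bb_i=(\cos\theta_i)\,\bb+\br_i$, where $\|\br_i\|_2=\sin\theta_i$. Projecting onto $\cH_1$ and taking norms,
\begin{align}
\sin\theta_{1i}\le\cos\theta_i\,\sin\theta_1+\sin\theta_i. \label{eq:triangle}
\end{align}
Hence $\Delta\le\sin\theta_1\sum_{i>1}N_i\cos\theta_i\le\beta\sin\theta_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:continuous}}

By \eqref{eq:growth}, $\cJ(\bb)-\cJ(\bb_1)\ge c\,(N_1-\beta)\sin\theta_1>0$ for every unit vector $\bb\neq\pm\bb_1$. \qed

\subsection{Proof of Theorem \ref{thm:discrete} and Corollary \ref{cor:TV}}

The passage to the discrete problem rests on reading \eqref{eq:eps} as a bound on a derivative.

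\begin{lem}\label{lem:lipschitz}
The function $\cE:=\cF-\cJ$ is $c\eta$-Lipschitz on $\RR^D$.
\end{lem}

\begin{proof}
Consider a line $\bz=\bz_0+t\bv$. For any matrix $\bA$, the vector $\bA\bz$ vanishes either for all $t$ or for at most one $t$. In both cases $\frac{d}{dt}\|\bA\bz\|_2=(\widehat{\bA\bz})^\top\bA\bv$, with at most one exceptional $t$. Every term of $\cF$ and of $\cJ$ is of this form, so for all but finitely many $t$,
\begin{align*}
\frac{d}{dt}\,\cE(\bz)=\sum_{i=1}^nN_i\big(\bchi_{i,\bz}-c\,\hat{\bh}_{i,\bz}\big)^\top\bv.
\end{align*}
The $i$-th bracket is unchanged by positive scaling of $\bz$ and vanishes at $\bz=\zero$, so its norm is at most $\epsilon_i$. The derivative is therefore at most $c\eta\|\bv\|_2$ in absolute value. As $\cE$ is continuous, the mean value theorem, applied between consecutive exceptional values of $t$, gives the claim.
\end{proof}

Now suppose that $\cF(\bb)\le\cF(\bb_1)$ for some unit vector $\bb\ne\pm\bb_1$. Since $\cF$ is even, we may assume $\bb^\top\bb_1\ge0$. Put $\varphi:=\theta_1/2\in(0,\pi/4]$, so that $\|\bb-\bb_1\|_2=2\sin\varphi$. By Lemma \ref{lem:lipschitz},
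\begin{align*}
\cJ(\bb)-\cJ(\bb_1)\le\cE(\bb_1)-\cE(\bb)\le2c\eta\sin\varphi,
\end{align*}
and so Lemma \ref{lem:growth} gives
\begin{align}
2N_1\sin\varphi\cos\varphi\ \le\ \min\{\alpha,\ 2\beta\sin\varphi\cos\varphi\}+2\eta\sin\varphi. \label{eq:master}
\end{align}
Divide \eqref{eq:master} once by $2\cos\varphi$ and once by $2\sin\varphi$. Using $\alpha\ge0$ and $\varphi\le\pi/4$, we get
\begin{align*}
N_1\sin\varphi\le\frac{\alpha}{2\cos\varphi}+\eta\tan\varphi\le\alpha+\eta,
\qquad
N_1\cos\varphi\le\beta\cos\varphi+\eta\le\beta+\eta.
\end{align*}
Squaring and adding contradicts \eqref{eq:dominance}. This proves Theorem \ref{thm:discrete}. Corollary \ref{cor:TV} follows because $\bar\alpha\ge\alpha+\eta\ge0$ and $\bar\beta\ge\beta+\eta\ge0$. \qed

\section{Conclusions}

The global optimality theorem for DPCP on a union of hyperplanes comes down to the triangle inequality \eqref{eq:triangle}, two Gram matrix bounds and a Lipschitz estimate, and it holds under fewer hypotheses than were originally imposed. The conditions remain sufficient rather than necessary: for orthogonal normals the continuous problem only needs $N_1>\max_{i>1}N_i$ \citep[Theorem 2]{TV17}. Our argument concerns global minimizers, and does not address the convergence of the algorithms used to compute them.

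\end{document}
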